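\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A dichotomy for side-by-side first-price auctions\\ with privately informed imperfect bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two \textit{imperfect} bidders who act for one buyer in first-price auctions and hold private, arbitrarily correlated information. There are finitely many types, each of which sometimes bids without the other bidder. The outside competition has CDF $b^\eta$, and the logarithm of each bidder's noise has a positive, analytic, log-concave density with bounded second derivative.

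We prove that every pair of noise laws falls in one of two cases. In the first, the equilibrium is unique under every prior, and it has a fully polynomial-time approximation scheme (for efficiently computable laws and priors given by unary counts). In the second, some prior has several equilibria, and computing an equilibrium to some constant accuracy is PPAD-complete. The first case holds, and best-response iterations converge, when the lower-tail exponents of the noises are at most $\eta+\frac12+\sqrt{3\eta(1+\eta)}$. This constant cannot be increased. Lognormal noise is in the second case, whatever its variance.
\end{abstract}

\section{Context}

An advertiser often runs two bidding agents at once. Each reaches some supply that the other does not, and on the remaining supply they bid against each other. Heymann~\cite{heymann} models this \textit{side-by-side bidding} with \textit{imperfect bidders}, whose intended bids are multiplied by a random noise. He argues that iterated best responses then converge to a unique equilibrium, which gives a numerical method for predicting the outcome.

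In that model there is one known value, and both agents attend every auction. In practice each agent sees its own features of an impression, forms its own value, and does not know whether the other is present. We ask which noises still give a unique and computable prediction in this situation.

We find that uniqueness and computability go together. If a pair of noise laws gives uniqueness under every prior, an approximate equilibrium can be computed in polynomial time (Theorem~\ref{th:easy}). If uniqueness fails under a single prior, the problem is PPAD-complete (Theorem~\ref{th:hard}). We also find the largest lower-tail exponent that guarantees the first case, and show that best-response iterations converge up to that exponent (Theorem~\ref{th:threshold}). Variance does not decide the matter. Against uniform outside competition, a suitable noise with mean $1$ and standard deviation about $0.21$ is enough. Lognormal noise, the typical example in~\cite{heymann}, is never enough.

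These results concern finite type spaces in which every type has some exclusive supply, a power-law outside competition, and the analytic noise laws described in Section~\ref{sec:model}. The algorithm needs efficiently computable laws, and reads the prior as a list of auctions.

For first-price auctions without noise, PPAD-hardness was proved for subjective priors in~\cite{fghlp}, and for a special tie-breaking rule in~\cite{chenpeng}. With correlated priors, deciding whether a pure equilibrium exists is NP-hard~\cite{fghk}. The closest result is that of Chen, Chen, Cui, Pires and Stockwell~\cite{cccps}: approximate mixed equilibria with correlated priors are PPAD-complete, for discrete bids and a number of bidders that grows with the instance. Our model is different, and our hard instances have two strategic bidders, continuous bids and a fixed smooth noise. We meet the obstacle identified in~\cite{cccps}, namely that under a common prior an auction affects all its participants. They remove it by leaving the input bidder indifferent, and we use a first-order analogue. The algorithm also needs an argument specific to the model, since a promise of uniqueness is unlikely to make equilibrium computation easy in general games~\cite{ggh}.

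The dichotomy is modeled on the one for approximate counting in the hard-core model~\cite{weitz,sly}. The principle that one bad instance implies PPAD-hardness appears in the work of Chen, Paparas and Yannakakis on exchange markets~\cite{cpy}. Compte~\cite{compte} studies the precision at which logit responses become unstable in given games, including auctions.

Our main tool is the map that recovers values from bids, as in~\cite{gpv}. We study the principal minors of its Jacobian, in the spirit of Gale and Nikaido~\cite{gn}. The algorithm combines Tikhonov regularization~\cite{fk} with Smale's global Newton method~\cite{smale}, and the new step is a polynomial bound on the inverse Jacobian. The hardness proof reduces from \textsc{Pure-Circuit}~\cite{pure}.

\section{Model}\label{sec:model}

Bidder $i\in\{1,2\}$ submits its intended bid multiplied by an independent noise $\varepsilon_i$ with CDF $N_i$. The other bidder is denoted by $-i$. The highest outside bid is independent of the rest and has CDF $Q(b)=b^\eta$ on $[0,1]$, where $\eta>0$ is fixed.

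Let $F_i$ and $f_i$ be the CDF and the density of $\log\varepsilon_i$. Throughout, the noise is \textit{regular}: $f_i$ is positive, real-analytic and log-concave, and $f_i''$ is bounded. Lognormal, gamma, Weibull and log-logistic noises are regular. We set
\[
\kappa_i=f_i'/f_i,\qquad r_i=\sup\kappa_i\in(0,\infty].
\]
We call $r_i$ the \textit{lower-tail exponent}: when it is finite, $N_i(y)=y^{r_i+o(1)}$ as $y\to0$. Regularity implies that $\kappa_i$ is strictly decreasing and takes both signs, and that $f_i$ and $f_i'$ vanish at infinity. Since $f_i(z)=\int_{-\infty}^z\kappa_if_i$, we also have
\begin{equation}\label{eq:hazard}
\kappa_i(z)<f_i(z)/F_i(z)<r_i .
\end{equation}

A \textit{market} consists of finite disjoint type sets $T_1,T_2$, with union $T$, and of the following data:
\begin{itemize}
\item a value $v_t\in(0,1]$ for each type $t$;
\item a weight $m_t>0$ for the auctions that $t$ attends without the other bidder;
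\item a weight $w_{tq}=w_{qt}\ge0$ for the auctions in which $t$ meets the type $q$, equal to zero when $t$ and $q$ belong to the same bidder.
\end{itemize}
The common prior is proportional to these weights. Types with $w_{tq}>0$ are \textit{neighbors}. As in~\cite{heymann}, a bidder best responds to the noisy bids it faces, and its own noise is applied afterwards. A type $t\in T_i$ thus chooses $b\in[0,1]$ to maximize
\[
\pi_t(b)=(v_t-b)\,Q(b)\,\frac{m_t+\sum_q w_{tq}N_{-i}(b/b_q)}{m_t+\sum_qw_{tq}},
\]
with the convention $N_{-i}(b/0)=1$. The payoff of~\cite{heymann} corresponds to one type per bidder, equal values and $m_t\to0$.

We allow mixed strategies. A profile is a \textit{$\tau$-equilibrium} if no type can raise its expected payoff by more than $\tau$, and an \textit{equilibrium} if this holds with $\tau=0$. Payoffs are continuous, so equilibria exist~\cite{glicksberg}.

In computational statements, $\eta$ and the noise laws are fixed. The input is a market with rational values and integer weights written in unary, that is, a log of auctions with its empirical distribution. The output is a profile of finitely supported strategies.

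It is convenient to use the logarithms $x_t=\log b_t$ and $u_t=\log v_t$. For $t\in T_i$, we write $F^t,f^t,\kappa^t,r^t$ for $F_{-i},f_{-i},\kappa_{-i},r_{-i}$, and we drop the superscript when the type is clear. Define
\begin{gather*}
W_t=m_t+\sum_qw_{tq}F^t(x_t-x_q),\qquad
s_t=\frac1{W_t}\sum_qw_{tq}f^t(x_t-x_q),\\
g(s)=\log\Big(1+\frac1{\eta+s}\Big),\qquad V_t(x)=x_t+g(s_t).
\end{gather*}
The derivative of $\pi_t$ at $b_t$ has the sign of $u_t-V_t(x)$. Hence every best response satisfies
\begin{equation}\label{eq:foc}
V_t(x)=u_t,\qquad\text{and in particular}\qquad u_t-g(0)\le x_t<u_t .
\end{equation}
Put $H(s)=(\eta+s)(1+\eta+s)=-1/g'(s)$. The Jacobian $A=DV$ has entries
\begin{equation}\label{eq:jac}
A_{tq}=\frac{w_{tq}\,f^t(x_t-x_q)\,\big(\kappa^t(x_t-x_q)-s_t\big)}{W_t\,H(s_t)}\quad(q\ne t),
\qquad A_{tt}=1-\sum_{q\neq t}A_{tq}.
\end{equation}
Against mixed strategies, \eqref{eq:foc} and the formula for $A_{tt}=\partial V_t/\partial x_t$ remain valid once $F$, $f$ and $f\kappa=f'$ are replaced by their expectations. A zero bid contributes $F=1$ and $f=f'=0$. Note that $V$ does not depend on the values.

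A \textit{$P_0$-matrix} is a square matrix whose principal minors are nonnegative. This property is preserved by scaling rows by positive numbers, by adding a nonnegative diagonal matrix, and by taking the Schur complement of a principal block with positive determinant. Adding a positive diagonal matrix makes all principal minors positive.

We say that the noise is \textit{tame} if $A(x)$ is a $P_0$-matrix for every market and every $x\in\R^T$. Theorems~\ref{th:easy} and~\ref{th:hard} show that this holds exactly when every market has a unique equilibrium.

\section{Uniqueness and complexity of the equilibrium}

We begin by showing that \textbf{tame noise gives a unique equilibrium, which can be approximated in polynomial time}.

\begin{theorem}\label{th:easy}
Suppose that the noise is regular and tame. Then every market has exactly one equilibrium, and it is pure. If moreover $\eta,F_i,f_i,f_i'$ are computable in polynomial time, then a pure $\tau$-equilibrium can be computed in time polynomial in $1/\tau$ and in the length of the input, with weights in unary.
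\end{theorem}

The idea is the following. If some bid reacted very strongly to the value of another type, we could feed that bid back to that type and make a minor negative. The feedback is carried by a gadget that we also use for hardness.

Fix $L>0$ with $\kappa_i(L)<0<\kappa_i(-L)$ for $i=1,2$. A \textit{wire} from $t$ to $t'$ is a path of neighbors $t=p_0,p_1,\dots,p_\ell,p_{\ell+1}=t'$, with $\ell\geq 2$. Its inner vertices are new types, called \textit{relays}, which have no other neighbors. Each vertex has a reference log-bid, and the differences $\Delta_j=x_{p_j}-x_{p_{j-1}}$ of these log-bids are the \textit{steps}. All edges have weight $1$, except the last, which has a weight $\gamma\in[0,1]$. The weights $m_p$ of the relays are chosen so that, at the reference, $s_p$ equals a small constant $\sigma>0$.

To \textit{scale} a wire by $\delta$ is to multiply all these weights by $\delta$. This does not change the functions $V_p$ of the relays. Let $C$ be the block of $A$ indexed by the relays. The \textit{gain} of the wire is
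\[
\chi=-(C^{-1})_{\ell1}A_{p_1t},
\]
evaluated at the reference. It is the first-order response of $x_{p_\ell}$ to $x_t$.

\begin{proof}[Proof of Theorem~\ref{th:easy}]
By Lemma~\ref{lem:br}, the equilibria are pure and are exactly the solutions of $V(x)=u$. By Lemma~\ref{lem:inj}, there is exactly one solution.

We turn to the algorithm. Let $\Lambda$ be the total weight and $0<\tau<1$. We write $\poly$ for positive quantities bounded by a fixed polynomial in $\Lambda/\tau$. It suffices to find an $O(\tau)$-equilibrium.

\smallskip\noindent\textit{Step 1: preprocessing.}
Types with $v_t\le\tau$ bid $0$, which costs them at most $\tau$. We delete them and add the weights of their edges to the weights $m_q$ of their neighbors. We then give each remaining type $t$ a dummy neighbor, with edge weight $\tau$ and log-bid frozen at $u_t$. This changes payoffs by $O(\tau)$.

Now $T$ denotes the set of remaining types, and $V$ and $A$ are indexed by $T$. The matrix $A$ is a principal submatrix of the Jacobian of a market, so it is a $P_0$-matrix. On the box $\mathcal B=\{\|x-u\|_\infty\le2g(0)+1\}$ we have
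\[
1\le W_t\le\poly,\qquad 1/\poly\le s_t\le\poly,\qquad |x_t-x_{t'}|\le\log(1/\tau)+O(1).
\]

\smallskip\noindent\textit{Step 2: $\|(A+\tau I)^{-1}\|_\infty\le\poly$ on $\mathcal B$.}
Fix $x\in\mathcal B$. Let $D=\diag(W_tH(s_t))$, $B=DA$ and $M=B+\tau D$. Then $\det M>0$ and $(A+\tau I)^{-1}=M^{-1}D$, so it suffices to bound the entries of $M^{-1}$. We use the identity
\begin{equation}\label{eq:rankone}
\det(M+eE_{t't})=\det M\cdot\big(1+e\,(M^{-1})_{tt'}\big),
\end{equation}
where $e\in\R$ and $E_{t't}$ is a matrix unit. Since $M-\tau D_{tt}E_{tt}$ is a $P_0$-matrix, we get $0<(M^{-1})_{tt}\le1/(\tau D_{tt})\le\poly$.

Let $t\ne t'$. Lemma~\ref{lem:wire}, with $K=3L$ and $\gamma=1$, gives a wire from $t$ to $t'$ that begins with
\[
\Delta_1=-L,\qquad \Delta_2=-(\kappa^{p_1})^{-1}(\sigma).
\]
Its hypothesis holds for a suitable small $\sigma$. Indeed, $\kappa^{p_2}(\Delta_2)=\sigma$ means that $\kappa_1^{-1}(\sigma)+\kappa_2^{-1}(\sigma)=0$, which happens for at most one $\sigma$. The gain satisfies $|\chi|\ge1/\poly$, and we may choose its sign. By the choice of $\Delta_2$ we have $A_{p_1p_2}=0$, and therefore $(C^{-1})_{1\ell}=0$.

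Scale the wire by $\delta<1$ and attach it to the market. For $q\in\{t,t'\}$, add $\delta\big(f^q(L)/s_q-F^q(L)\big)$ to $m_q$. This keeps $m_q$ positive and restores the original value of $s_q$. By~\eqref{eq:jac}, the $T\times T$ block of $B$ then changes only in the entries $(t,t)$ and $(t',t')$, by at most $\delta\cdot\poly$.

The enlarged matrix $B$ is a $P_0$-matrix by tameness, and so is the Schur complement of its relay block. Since $\|C^{-1}\|_\infty\le2$ and $(C^{-1})_{1\ell}=0$, this complement equals $B+D'+eE_{t't}$, where $D'$ is diagonal, $\|D'\|_\infty\le\delta\cdot\poly$, and
\[
e=\delta\,f^{t'}(L)\,\big(\kappa^{t'}(L)-s_{t'}\big)\,\chi .
\]
As $\kappa^{t'}(L)<0$, we have $|e|\ge\delta/\poly$. Take $\delta=1/\poly$ so small that $D'\le\tau D$. Then $M+eE_{t't}$ is a $P_0$-matrix. Choosing the sign of $e$ opposite to that of $(M^{-1})_{tt'}$, we obtain from~\eqref{eq:rankone} that $|(M^{-1})_{tt'}|\le1/|e|\le\poly$.

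\smallskip\noindent\textit{Step 3: path following.}
Let
\[
G(x)=V(x)-u+\tau(x-u),\qquad\text{so that}\qquad G_t(x)=(1+\tau)(x_t-u_t)+g(s_t).
\]
We have $DG=A+\tau I$, and the first and second derivatives of $G$ are bounded by $\poly$ on $\R^T$. Moreover $\|G(u)\|_\infty\le g(0)$, and $\|G(x)\|_\infty\le g(0)+1$ implies $x\in\mathcal B$. Set
\[
x^{(0)}=u,\qquad x^{(k+1)}=x^{(k)}-\tfrac1n\,DG(x^{(k)})^{-1}G(u)\qquad(0\le k<n).
\]
For $n=\poly$ large enough, Step 2 and Taylor's formula give by induction
\[
x^{(k)}\in\mathcal B,\qquad\big\|G(x^{(k)})-(1-\tfrac kn)G(u)\big\|_\infty\le k\cdot\poly/n^2 .
\]
The same bound holds if each step is computed with an error of at most $1/n^2$, which takes polynomial time.

Take $n$ so large that, at $x=x^{(n)}$, the number $\|G(x)\|_\infty$ is smaller than $\tau$ and than every $g(s_t)/2$. This is possible because $g(s_t)\ge1/\poly$. Then $x_t<u_t$, so the bids are feasible, and $|V_t(x)-u_t|=O(\tau)$. By Lemma~\ref{lem:br}, the bid $e^{x_t}$ is an exact best response for the value $e^{V_t(x)}=v_t+O(\tau)$. It is therefore an $O(\tau)$-best response for the value $v_t$. Since $DV$ is bounded by $\poly$, this remains true after rounding the bids down with relative error $1/\poly$.
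\end{proof}

Conversely, \textbf{every noise that is not tame gives both multiplicity and hardness}. We use the problem \textsc{Pure-Circuit}. It asks for an assignment of values in $\{0,1,\bot\}$ to variables, each of which is the output of exactly one gate, subject to the following rules.
\begin{itemize}
\item NOT: if the input is $0$ or $1$, the output is its negation.
\item NOR: if both inputs are $0$, the output is $1$; if some input is $1$, the output is $0$.
\item PURIFY: at least one of the two outputs is in $\{0,1\}$; if the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
The problem is PPAD-complete, even when every variable is the input of exactly one gate~\cite[Corollary~2.3]{pure}.

\begin{theorem}\label{th:hard}
Suppose that the noise is regular and not tame. Then some market has more than one equilibrium. Moreover, there is a constant $\tau>0$, depending on $\eta$ and the noise, for which computing a mixed $\tau$-equilibrium is PPAD-complete.
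\end{theorem}

\begin{proof}
Call \textit{network} a directed graph without loops, with in-degrees and out-degrees at most $2$, in which each node $j$ has a bias $\theta_j\in[-1,1]$. By Lemma~\ref{lem:sim}, there is an odd $d\ge3$ with the following property. For every $\omega\in(0,1]$ there is a $\tau>0$ such that each finite network can be turned into a market whose $\tau$-equilibria yield numbers $\zeta_j$ with
\begin{equation}\label{eq:net}
\Big|\zeta_j^{\,d}-\theta_j+\sum_{k\to j}\zeta_k\Big|\le\omega\qquad\text{for all }j.
\end{equation}
These inequalities give $\max_j|\zeta_j|^d\le2+2\max_j|\zeta_j|$, hence $|\zeta_j|\le2$. Put $\rho(y)=\sign(y)|y|^{1/d}$ and $y_j=\theta_j-\sum_{k\to j}\zeta_k\in[-5,5]$. Then $\zeta_j=\rho(y_j)+o(1)$, uniformly as $\omega\to0$.

\smallskip\noindent\textit{Multiplicity.}
Take two nodes with arcs in both directions, $\theta_1=\theta\in[-1,1]$ and $\theta_2=0$. Every equilibrium satisfies
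\[
h(\zeta_1)=\theta+o(1),\qquad\text{where } h(\zeta)=\zeta^d-\rho(\zeta).
\]
The function $h$ is odd and $\inf_{\zeta\ge-1}h(\zeta)>-1$. So for small $\omega$ we have $\zeta_1<-1$ at $\theta=-1$, and $\zeta_1>1$ at $\theta=1$.

Suppose that the equilibrium is unique for every $\theta$. The equilibrium correspondence has a compact graph, so $\zeta_1$ is a continuous function of $\theta$. Hence there are $\theta'<\theta''$ at which $\zeta_1$ equals $-1/2$ and $1/2$ respectively. For small $\omega$, this contradicts $h(-1/2)>0>h(1/2)$.

\smallskip\noindent\textit{Hardness.}
Append to a node $j$ a path of $n-1$ nodes with zero bias. The last node carries
\[
(-1)^{n-1}\sign(y_j)\,|y_j|^{1/d^{n}}+o(1).
\]
Fix two large consecutive values of $n$, and then a small $\omega$. We obtain two \textit{units}, one for each sign. Their output is always at most $1.1$ in absolute value, and it is within $0.1$ of $\pm\sign(y_j)$ when $|y_j|\ge0.4$.

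Represent each variable of \textsc{Pure-Circuit} by the output $\zeta$ of a unit. Read it as $1$ if $\zeta\ge0.9$, as $0$ if $\zeta\le-0.9$, and as $\bot$ otherwise. For a gate with input $\zeta$, or inputs $\zeta,\zeta'$, use the units
\[
\text{NOT: }\sign(-\zeta),\qquad
\text{NOR: }\sign(-1-\zeta-\zeta'),\qquad
\text{PURIFY: }-\sign(\pm\tfrac12-\zeta).
\]
The NOT gate is clearly satisfied. The argument of NOR is at least $0.8$ when both inputs read $0$, and at most $-0.8$ when one reads $1$. One of the two arguments of PURIFY always has absolute value at least $1/2$. When $|\zeta|\ge0.9$, both have the sign of $-\zeta$ and absolute value at least $0.4$. So every $\tau$-equilibrium solves the instance.

The degrees of this network are at most $2$, and only four biases occur. The weights and values of the market therefore come from a fixed finite set. Lemma~\ref{lem:sim} allows us to replace them by fixed rationals. After clearing denominators the weights are bounded integers, so the reduction takes polynomial time.

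\smallskip\noindent\textit{Membership.}
The functions $(v-b)Q(b)N_i(b/b')$ are uniformly continuous on $[0,1]^3$. For fixed $\tau$, we may therefore restrict bids to a fixed grid and replace the finitely many numbers $Q(b)N_i(b/b')$ by fixed rationals, at a total cost of $\tau/2$. What remains is to find a $\tau/2$-equilibrium of a finite polymatrix game among the types, and this problem is in PPAD~\cite{dgp}.
\end{proof}

\section{A threshold for best response iterations}

We now determine \textbf{the largest lower-tail exponent that guarantees tameness}. Let
\begin{align*}
r^\star&=\min_{s>0}\Big(s+\frac{H(s)}{2s}\Big)=\eta+\tfrac12+\sqrt{3\eta(1+\eta)},\\
r^{\star\star}&=\min_{s>0}\Big(s+\frac{H(s)}{s}\Big)=2\eta+1+2\sqrt{2\eta(1+\eta)} .
\end{align*}
For uniform outside competition, $r^\star=3/2+\sqrt6\approx3.95$ and $r^{\star\star}=7$.

\begin{theorem}\label{th:threshold}
Suppose that the noise is regular.
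\begin{enumerate}
\item[(a)] If $\max(r_1,r_2)\le r^\star$, the noise is tame. In every market, alternating best responses then converge geometrically to the equilibrium from every starting point. If $\max(r_1,r_2)<r^\star$, the rate can be chosen independently of the market.
\item[(b)] If $\min(\kappa_1(0),\kappa_2(0))>r^\star$, the noise is not tame. For every $r>r^\star$, this happens for some regular noise of mean $1$ with $r_1=r_2=r$.
\item[(c)] If $\max(r_1,r_2)>r^{\star\star}$, the noise is not tame. This is the case whenever one bidder has lognormal noise.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $r=\max(r_1,r_2)$. Let $A_t^+$ and $A_t^-$ be the sums of the positive parts and of the negative parts of the entries $A_{tq}$, $q\ne t$. Both vanish if $t$ has no neighbor. Otherwise $0<s_t<r$ by~\eqref{eq:hazard}. Since $\kappa^t<r$, formula~\eqref{eq:jac} gives
\[
A_t^+<\frac{s_t(r-s_t)}{H(s_t)}\le\frac12,
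\]
where the last inequality follows from $r\le r^\star$. Thus $A_{tt}=1-A_t^++A_t^->A_t^++A_t^-$. So $A$ is strictly diagonally dominant with a positive diagonal, and its principal minors are positive.

By~\eqref{eq:foc} and the implicit function theorem, the gradient of the best response of $t$, in log-bids, has $\ell^1$ norm
\begin{equation}\label{eq:lip}
\frac{A_t^++A_t^-}{A_{tt}}=1-\frac{1-2A_t^+}{1-A_t^++A_t^-}<1 .
\end{equation}
After one round, the iterates lie in the compact box $\prod_t[u_t-g(0),u_t]$. On this box \eqref{eq:lip} is bounded away from $1$, so each bidder's best response is a contraction for the sup norm.

If $r<r^\star$, then $A_t^+\le\max_{s\geq 0} s(r-s)/H(s)<1/2$ in every market. Moreover,
\[
A_t^-\le\frac1{H(0)}\Big(r^2+\max_i\,\sup\frac{(-f_i')^+}{F_i}\Big),
\]
which is finite because $f_i'$ is bounded and is negative only to the right of the mode. So \eqref{eq:lip} is bounded away from $1$ uniformly over markets.

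(b) Let $s$ attain the minimum that defines $r^\star$. Take one type per bidder, $t$ and $q$, with $w_{tq}=1$ and $x_t=x_q$. By~\eqref{eq:hazard} we have $s<r^\star<\kappa_i(0)<f_i(0)/F_i(0)$, so we can choose $m_t,m_q>0$ with $s_t=s_q=s$. Then
\[
A_{tq}=\frac{s\,(\kappa^t(0)-s)}{H(s)}>\frac12,
\]
and likewise $A_{qt}>1/2$. Hence $\det A=1-A_{tq}-A_{qt}<0$. The second claim follows from Lemma~\ref{lem:example}.

(c) By Lemma~\ref{lem:br}, tameness implies $r_i\le s+H(s)/s$ for all $s>0$, that is, $r_i\le r^{\star\star}$. For lognormal noise $\kappa_i$ is affine, so $r_i=\infty$.
\end{proof}

The numerical method proposed in~\cite{heymann} is therefore valid in every market when the lower-tail exponents are at most $r^\star$. Under any weaker bound on the exponents, some noise admits no polynomial-time method, unless PPAD can be solved in polynomial time. For laws outside (a)--(c), the dichotomy holds but we give no finite test of tameness. We also do not claim that best-response iterations converge for every tame noise.

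\section{Technical lemmata}

We use Hadamard's theorem in the following form. A $C^1$ map from $\R^n$ to itself is a diffeomorphism if it is proper and its Jacobian determinant never vanishes.

\begin{lemma}\label{lem:br}
Suppose that $A_{tt}(x)\ge0$ for all markets, types and pure profiles. Then $s(r_i-s)\le H(s)$ for all $s>0$ and $i=1,2$. Moreover, $V_t$ is strictly increasing in $x_t$ against any mixed strategies. In particular, best responses are unique and are characterized by $V_t=u_t$.
\end{lemma}

\begin{proof}
Let $0<s<r^t$, and take $z$ with $\kappa^t(z)>s$. Give $t$ a single neighbor $q$, with $x_t-x_q=z$. By~\eqref{eq:hazard}, some $m_t>0$ gives $s_t=s$. Then $0\le A_{tt}=1-s(\kappa^t(z)-s)/H(s)$. Letting $z\to-\infty$ proves the first claim, which is trivial for $s\ge r^t$.

Against mixed strategies, $A_{tt}=1$ if $s_t=0$. Otherwise, $\kappa^t<r^t$ gives $A_{tt}>1-s_t(r^t-s_t)/H(s_t)\ge0$.
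\end{proof}

The fibers of maps like the next one are known to be connected~\cite{gs}. Analyticity reduces them to points.

\begin{lemma}\label{lem:inj}
Let $V:\R^n\to\R^n$ be real-analytic, with $V-\mathrm{id}$ bounded and $DV$ everywhere a $P_0$-matrix. Then $V$ is a bijection.
\end{lemma}

\begin{proof}
The fiber $X=V^{-1}(u)$ is compact, and it is nonempty by Brouwer's theorem. A compact real-analytic set is triangulable~\cite{loj}, so $X$ is a retract of an open neighborhood $U$. Since $V$ is proper, there is $e>0$ such that $|V-u|>2e$ outside $U$.

For $\tau\in(0,1]$, the map $V+\tau\,\mathrm{id}$ is a diffeomorphism by Hadamard's theorem. Hence $X_\tau=\{x:|V(x)+\tau x-u|\le e\}$ is homeomorphic to a ball. The sets $X_\tau$ are uniformly bounded, so $X\subset X_\tau\subset U$ for small $\tau$. Thus $X$ is a retract of a ball, and it is contractible.

A nonempty compact real-analytic set of dimension $k$ has a nonzero fundamental class in $H_k(\,\cdot\,;\mathbb Z/2)$~\cite{bh}. So $X$ has dimension $0$, and being connected, it is a point.
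\end{proof}

\begin{lemma}[Wires]\label{lem:wire}
Let $K\ge3L$, and let $\sigma>0$ be small enough in terms of $K$. Let $t\neq t'$ be types with given reference log-bids. Prescribe the first one or two steps $\Delta_j\in[-K,K]$, with $\kappa^{p_j}(\Delta_j)\ne\sigma$, and prescribe a sign. Then there is a wire from $t$ to $t'$ that begins with these steps, ends with the step $L$, and satisfies the following for all $\gamma\in[0,1]$.
\begin{enumerate}
\item[(i)] At every profile, pure or mixed, each relay $p$ has $\sum_{q\ne p}|A_{pq}|\le1/4$. In particular, relays have unique best responses and $\|C-I\|_\infty\le1/2$.
\item[(ii)] The gain has the prescribed sign, and $|\chi|\ge\exp\big(-O(1+|x_t-x_{t'}|)\big)$.
\end{enumerate}
The implied constant depends only on $\eta$, the noise, $K$, $\sigma$ and the prescribed steps.
\end{lemma}

\begin{proof}
Consider any wire with steps in $[-K,K]$. Every relay has an edge of weight $1$, so the condition $s_p=\sigma$ gives
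\[
m_p\ge\sigma^{-1}\min_{[-K,K]}f^p-2 .
\]
This tends to infinity as $\sigma\to0$. Since $f^p$ and its derivative are bounded, (i) follows from~\eqref{eq:jac}. In particular $0<\det C\le(3/2)^\ell$.

The matrix $C$ is tridiagonal, so at the reference
\[
\chi=\frac1{\det C}\prod_{j=1}^\ell\big(-A_{p_jp_{j-1}}\big),\qquad
-A_{p_jp_{j-1}}=\frac{f^{p_j}(\Delta_j)\,\big(\sigma-\kappa^{p_j}(\Delta_j)\big)}{W_{p_j}H(\sigma)},
\]
where $W_{p_j}\le2\|f^{p_j}\|_\infty/\sigma$. Assume $\sigma<\min_i\kappa_i(-L)$. Then a step in $[L,3L]$ gives a positive factor, and a step in $[-3L,-L]$ gives a negative one. These factors are bounded away from zero, and so are those of the prescribed steps.

Between the prescribed steps and the last step, insert $n_+$ steps in $[L,3L]$ and $n_-$ steps in $[-3L,-L]$. Their sum can be any number within $L(n_++n_-)$ of $2L(n_+-n_-)$. If the required sum is $\Delta$, it is thus attained for all $n_\pm\in\{n,n+1\}$, where $n=\lceil|\Delta|/(2L)\rceil+1$. Choose the parity of $n_-$ to obtain the prescribed sign. Then choose the parity of $n_+$ so that the path alternates between the two bidders. Since $\ell=O(1+|x_t-x_{t'}|)$, we get (ii).
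\end{proof}

Multiplying all values and bids by one constant multiplies all payoffs by one constant. In the next two constructions we may therefore allow arbitrary positive values and bids, with $Q(b)=b^\eta$, and rescale at the end. An \textit{anchor} is a type that has a single neighbor and whose bid is frozen.

\begin{lemma}[A critical cell]\label{lem:cell}
Suppose that the noise is not tame. Then there are a finite set $S$ of types, with weights and anchors, a type $a\in S$, and log-values $u_t$ for $t\in S\setminus\{a\}$, such that:
\begin{enumerate}
\item[(i)] the type $a$ has two anchors with different bids;
\item[(ii)] when $x_a=z$, the equations $V_t=u_t$, $t\in S\setminus\{a\}$, have a unique solution $y(z)$, which is analytic in $z$;
\item[(iii)] the function $\psi(z)=V_a(z,y(z))$ is strictly increasing, and $\psi(z)=\psi(0)+cz^d+O(z^{d+1})$ near $0$, with $c>0$ and $d\ge3$ odd;
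\item[(iv)] if $S\ne\{a\}$, the hypothesis of Lemma~\ref{lem:br} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a set of types \textit{anchored} at a profile if each of its members has two neighbors outside the set with different bids. Some principal minor is negative. It stays negative when we add neighbors with small edge weights, so some anchored set has a negative minor.

Among all markets, profiles $x^\circ$ and anchored sets $S$ with $\det A_S(x^\circ)\le0$, choose one with $|S|$ minimal. If $|S|\ge2$, then $A_{tt}>0$ for every anchored singleton $\{t\}$. By continuity $A_{tt}\ge0$ always, which is (iv).

Freeze the neighbors of $S$ at $x^\circ$, split them into anchors, and discard the other types outside $S$. Pick $a\in S$, put $S'=S\setminus\{a\}$, and set $u_t=V_t(x^\circ)$ for $t\in S'$. Multiply all edge weights by $\lambda\in[0,1]$.

We have $\det A_{S'}>0$ everywhere, by minimality when $\lambda>0$ and trivially when $\lambda=0$. By Hadamard's theorem, the equations in (ii) have a unique solution $y(z,\lambda)$. It is bounded by~\eqref{eq:foc}. It is continuous, and analytic in $z$, by the implicit function theorem. The function $\psi_\lambda(z)=V_a(z,y(z,\lambda))$ satisfies
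\[
\psi_\lambda'=A_{aa}-A_{aS'}A_{S'}^{-1}A_{S'a}=\det A_S/\det A_{S'} .
\]

We claim that $\psi_\lambda'(z)\to1$ as $z\to\pm\infty$, uniformly in $\lambda$. Since $f_i$ and $f_i'$ vanish at infinity, $A_{aa}\to1$, $A_{aS'}\to0$ and $A_{S'a}\to0$. The matrix $A_{S'}$ becomes uniformly close to the corresponding matrix of the market without $a$, where $\lambda w_{ta}$ is added to $m_t$ if $z\to-\infty$. In that market $S'$ is still anchored for $\lambda>0$. The determinant of this matrix is thus positive, and bounded below when $(y,\lambda)$ ranges over a compact set. So $A_{S'}^{-1}$ stays bounded, and the claim follows.

Consequently $\inf_z\psi_\lambda'(z)$ is continuous in $\lambda$. It equals $1$ at $\lambda=0$, and it is at most $0$ at $\lambda=1$. Fix $\lambda>0$ at which it vanishes. The infimum is attained, and after translating all log-bids and log-values we may assume that it is attained at $z=0$. Then $\psi=\psi_\lambda$ is analytic, nondecreasing and nonconstant, with $\psi'(0)=0$. This gives (iii).
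\end{proof}

Near $z=0$, the bid of $a$ is arbitrarily sensitive to perturbations. Very light wires between copies of the cell therefore suffice to control their bids.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that the noise is not tame, and let $d$ be as in Lemma~\ref{lem:cell}. For every $\omega>0$ there are $\tau>0$ and a rational affine function $\phi$ with the following property. Every finite network gives a market, obtained by placing one of finitely many gadgets on each node and each arc, such that:
\begin{enumerate}
\item[(i)] each node $j$ has a type $a_j$ whose value is a fixed continuous function of $\theta_j$, and nothing else depends on the biases;
\item[(ii)] in every $\tau$-equilibrium, the numbers $\zeta_j=\phi(\E\, b_{a_j})$ satisfy~\eqref{eq:net};
\item[(iii)] property (ii) persists if the weights and values are multiplied by factors in $[1-\tau,1+\tau]$.
\end{enumerate}
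\end{lemma}

\begin{proof}
\textit{Step 1: construction.}
Let $s$ and $W$ be the values of $s_a$ and $W_a$ in the cell at the reference profile $(0,y(0))$. Write $F,f,\kappa$ for $F^a,f^a,\kappa^a$. By~\eqref{eq:hazard} we have $0<s<r^a$, so there is $z_0$ with $\kappa(z_0)=s$.

By Lemma~\ref{lem:wire}, with a small $\sigma\ne\kappa^{p_1}(-z_0)$, there is a wire between two copies of $a$, both at log-bid $0$, with first step $-z_0$ and negative gain. Let $\chi_0<0$ be its gain at $\gamma=0$, so that $\chi=\chi_0+O(\gamma)$. For a small rational $\alpha>0$, set
\[
\delta=\alpha^{d-3/2},\qquad \gamma=\frac{c\,W H(s)}{f(L)\,(\kappa(L)-s)\,\chi_0}\,\sqrt\alpha>0 .
\]
Place a copy of the cell on each node $j$, and give its type $a_j$ the log-value $\psi(0)+c\alpha^d\theta_j$. On each arc $k\to j$, place a copy of the wire from $a_k$ to $a_j$, scaled by $\delta$. Give each relay $p$ the log-value that $V_p$ takes at the reference.

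The wires change the three sums
\begin{equation}\label{eq:sums}
m_{a_j}+\sum_qw_{a_jq}F(-x_q),\qquad\sum_qw_{a_jq}f(-x_q),\qquad\sum_qw_{a_jq}f'(-x_q),
\end{equation}
evaluated at the reference, by $O(\delta)$. For $z_1\neq z_2$ we have $\kappa(z_1)\ne\kappa(z_2)$, so the vectors $(1,0,0)$, $(F,f,f')(z_1)$ and $(F,f,f')(z_2)$ are independent. By Lemma~\ref{lem:cell}(i), we can thus restore all three sums exactly, by changing $m_{a_j}$ and the weights of two anchor edges by $O(\delta)$. These weights stay positive for small $\alpha$. At the reference, \eqref{eq:jac} now gives
\begin{equation}\label{eq:ports}
A_{a_jp_1}=0\ \text{ on outgoing wires},\qquad A_{a_jp_\ell}=c\alpha^{d-1}/\chi_0\ \text{ on incoming wires}.
\end{equation}

\smallskip\noindent\textit{Step 2: exact equilibria.}
In this step the anchors are frozen, and the network may be countably infinite. Consider an exact mixed equilibrium. Let $\bar z_j$ be the mean log-bid of $a_j$. Let $Z$ be the supremum of $|z|$ over all log-bids $z$ in the supports of all the $a_j$. By~\eqref{eq:foc}, all log-bids lie in a fixed compact interval. The constants below depend neither on $\alpha$ nor on the network.

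Relays play pure strategies by Lemma~\ref{lem:wire}(i). Let $\xi_p$ be the deviation of the relay $p$ from its reference log-bid. If the relays of a wire stayed at the reference, their equations $V_p=u_p$ would fail by $O(Z)$. Since $\|C-I\|_\infty\le1/2$ everywhere, we get $\xi_p=O(Z)$. We now expand these equations to first order, using $A_{p_\ell a_j}=O(\gamma)$. On the arc $k\to j$ this gives
\begin{equation}\label{eq:relay}
\xi_{p_\ell}=\chi_0\,\bar z_k+O(\sqrt\alpha\,Z+Z^2).
\end{equation}

Let $z$ be a log-bid in the support of $a_j$. If $S\ne\{a\}$, all strategies are pure by Lemma~\ref{lem:cell}(iv) and Lemma~\ref{lem:br}, so the other types of the cell bid $y(z)$. In both cases we may compare $a_j$ with the type $a$ of the isolated cell at $(z,y(z))$. Because the sums~\eqref{eq:sums} were restored, the quantities $W_{a_j}$ and $W_{a_j}s_{a_j}$ differ from those of the isolated cell by
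\[
-\sum_pw_{a_jp}f(-x_p)\,\xi_p+O(\delta Z^2)\qquad\text{and}\qquad-\sum_pw_{a_jp}f'(-x_p)\,\xi_p+O(\delta Z^2).
\]
Here $p$ ranges over the adjacent relays, and $x_p$ is the reference log-bid. Therefore
\[
V_{a_j}=\psi(z)+\sum_pA_{a_jp}\,\xi_p+O(\delta Z^2).
\]
Together with~\eqref{eq:foc}, \eqref{eq:ports} and~\eqref{eq:relay}, this yields
\begin{equation}\label{eq:main}
\psi(z)-\psi(0)=c\alpha^d\theta_j-c\alpha^{d-1}\sum_{k\to j}\bar z_k+O\big(\alpha^{d-1/2}Z+\alpha^{d-3/2}Z^2\big).
\end{equation}

By Lemma~\ref{lem:cell}(iii), $|z|^d=O(|\psi(z)-\psi(0)|)$ on the whole compact interval. Taking suprema in~\eqref{eq:main}, we see that $Y=Z/\alpha$ satisfies $Y^d=O(1+Y+Y^2)$. Since $d\ge3$, it follows that $Z=O(\alpha)$. Dividing~\eqref{eq:main} by $c\alpha^d$ then gives
\[
(z/\alpha)^d=\theta_j-\sum_{k\to j}\bar z_k/\alpha+O(\sqrt\alpha).
\]
The $d$-th root is uniformly continuous, so $z/\alpha=\bar z_j/\alpha+o(1)$ on the support of $a_j$. Also $\zeta_j:=(\E\, b_{a_j}-1)/\alpha=\bar z_j/\alpha+O(\alpha)$. We fix $\alpha$ so small that \eqref{eq:net} holds with $\omega/2$ in place of $\omega$.

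\smallskip\noindent\textit{Step 3: approximate equilibria.}
Replace each anchor at log-bid $x$ by an ordinary type with log-value $x+g(0)$ and weight $m=1/\tau$. As $\tau\to0$, its payoff tends uniformly to $(v-b)b^\eta$, whose only maximizer is $e^x$. Divide all values by a fixed integer $J$ so that they are at most $1/2$, and set $\phi(b)=(Jb-1)/\alpha$. We now have a market that satisfies (i).

Suppose that (ii) or (iii) fails along a sequence $\tau\to0$. Root each network at a node where~\eqref{eq:net} fails. Degrees are bounded, so a diagonal argument gives a subsequence along which each ball around the root is eventually constant, the biases converge, and the mixed strategies converge weakly. The limit is a finite or countable network.

Each payoff depends continuously on finitely many strategies and parameters. Hence the limit profile is an exact equilibrium of the rescaled construction, with every anchor at its prescribed bid. At the root, the left side of~\eqref{eq:net} is at least $\omega$. This contradicts Step 2.
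\end{proof}

The last lemma shows that $r^\star$ cannot be increased.

\begin{lemma}[Sharpness]\label{lem:example}
Let $r,\nu>0$. Let $U$ be uniform on $[0,1]$, and let $X$ be an independent standard Gaussian. Then
\[
\varepsilon=(1+1/r)\,U^{1/r}\,e^{\nu X-\nu^2/2}
\]
is a regular noise with mean $1$ and lower-tail exponent $r$. As $\nu\to0$, we have $\kappa(0)\to r$, and the variance of $\varepsilon$ tends to $1/(r(r+2))$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the Gaussian CDF, and put $\mu=\log(1+1/r)-\nu^2/2$. The density of $\log\varepsilon$ is the convolution of $re^{r(z-\mu)}\mathbf 1_{z<\mu}$ with a centered Gaussian density of variance $\nu^2$. It thus has a bounded second derivative. It is proportional to $e^{rz}\Phi\big((\mu-z)/\nu-r\nu\big)$, which is positive, analytic and log-concave. Moreover,
\[
\kappa(z)=r-\frac1\nu\,\frac{\Phi'}{\Phi}\Big(\frac{\mu-z}{\nu}-r\nu\Big).
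\]
This tends to $r$ as $z\to-\infty$. It also tends to $r$ at $z=0$ as $\nu\to0$, because $\mu$ has a positive limit. The moments follow from $\E\, U^{k/r}=r/(r+k)$.
\end{proof}

For $\eta=1$, $r=r^\star$ and small $\nu$, this is the tame noise with standard deviation about $0.21$ mentioned in Section~1.

\begin{thebibliography}{99}\small

\bibitem{bh} A.~Borel and A.~Haefliger. La classe d'homologie fondamentale d'un espace analytique. \textit{Bull. Soc. Math. France} 89, 1961.

\bibitem{cccps} M.~Chen, X.~Chen, H.~Cui, W.~Pires and J.~Stockwell. On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858, 2026.

\bibitem{cpy} X.~Chen, D.~Paparas and M.~Yannakakis. The complexity of non-monotone markets. \textit{J. ACM} 64, 2017.

\bibitem{chenpeng} X.~Chen and B.~Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. \textit{STOC}, 2023.

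\bibitem{compte} O.~Compte. Endogenous barriers to learning. arXiv:2306.16904, 2023.

\bibitem{dgp} C.~Daskalakis, P.~W.~Goldberg and C.~H.~Papadimitriou. The complexity of computing a Nash equilibrium. \textit{SIAM J. Comput.} 39, 2009.

\bibitem{pure} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. \textit{FOCS}, 2022. arXiv:2209.15149.

\bibitem{fk} F.~Facchinei and C.~Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. \textit{SIAM J. Control Optim.} 37, 1999.

\bibitem{fghk} A.~Filos-Ratsikas, Y.~Giannakopoulos, A.~Hollender and C.~Kokkalis. Equilibrium computation in first-price auctions with correlated priors. arXiv:2506.05322, 2025.

\bibitem{fghlp} A.~Filos-Ratsikas, Y.~Giannakopoulos, A.~Hollender, P.~Lazos and D.~Po\c{c}as. On the complexity of equilibrium computation in first-price auctions. \textit{SIAM J. Comput.} 52, 2023.

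\bibitem{gn} D.~Gale and H.~Nikaido. The Jacobian matrix and global univalence of mappings. \textit{Math. Ann.} 159, 1965.

\bibitem{ggh} A.~Ghosh, P.~W.~Goldberg and A.~Hollender. The complexity of computing a unique Nash equilibrium. arXiv:2612.13114, 2026.

\bibitem{glicksberg} I.~L.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proc. Amer. Math. Soc.} 3, 1952.

\bibitem{gs} M.~S.~Gowda and R.~Sznajder. Weak univalence and connectedness of inverse images of continuous functions. \textit{Math. Oper. Res.} 24, 1999.

\bibitem{gpv} E.~Guerre, I.~Perrigne and Q.~Vuong. Optimal nonparametric estimation of first-price auctions. \textit{Econometrica} 68, 2000.

\bibitem{heymann} B.~Heymann. Side-by-side first-price auctions with imperfect bidders. arXiv:2512.04850, 2025.

\bibitem{loj} S.~\L{}ojasiewicz. Triangulation of semi-analytic sets. \textit{Ann. Scuola Norm. Sup. Pisa} 18, 1964.

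\bibitem{sly} A.~Sly. Computational transition at the uniqueness threshold. \textit{FOCS}, 2010.

\bibitem{smale} S.~Smale. A convergent process of price adjustment and global Newton methods. \textit{J. Math. Econom.} 3, 1976.

\bibitem{weitz} D.~Weitz. Counting independent sets up to the tree threshold. \textit{STOC}, 2006.

\end{thebibliography}
\end{document}
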